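# WHAT INCENTIVES CAN TEACH WITHOUT LABELS: THE EXACT POWER OF QUESTIONER–SOLVER EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-play methods for language models reward a questioner and a solver in the hope that the solver is competent once neither can improve. We determine the yes/no tasks for which this can be guaranteed. In our model an episode has one question and one answer, rewards are computed in polynomial time without labels, and policies are unrestricted. An incentive *teaches* a task if, for every pair of policies, the solver's failure probability is at most a polynomial times the Nikaido–Isoda gap. We prove that zero-sum incentives and common-interest incentives each teach exactly $\mathsf{PSPACE}$. General-sum incentives teach exactly $\mathsf{EXP}^{\mathsf{PPAD}}$, the tasks that reduce to End-of-Line in exponential time. This class contains $\mathsf{EXP}$, so general-sum self-play is strictly more powerful unless $\mathsf{PSPACE}=\mathsf{EXP}$. The guarantees survive weak KL regularization up to an additive error. They concern equilibria and do not imply fast training: polynomially many rounds of full-batch, polynomial-space updates attain exactly $\mathsf{PSPACE}$.

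## 1 INTRODUCTION

A language model can practice on questions that another model writes for it (Zhao et al., 2025; Huang et al., 2026). When nobody supplies solution labels, the rewards of the two models determine what this practice achieves. Anonymous (2027) treats the choice of rewards as a bilevel problem. At the lower level (LL), a questioner and a solver play a general-sum game. At the upper level (UL), the rewards are chosen so that the equilibrium solver performs well on target questions. Under regularity assumptions, that paper's method, BiGAP, makes the Nikaido–Isoda (NI) gap of the game small.

A small gap does not by itself make the solver correct, as that paper points out. Its formulation also selects the most favorable equilibrium, which training may miss. This leaves open a basic question about the approach. For which tasks can efficient rewards make *every* approximate equilibrium correct, and does the general-sum structure enlarge this set?

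**From equilibrium to competence.** We ask for an inequality
$$\text{task failure}\ \le\ \mathrm{poly}(n)\cdot\text{NI gap},$$
valid for all policies, where $n$ is the length of the target. The gap is defined by the rewards alone, so such an inequality certifies competence without labels or equilibrium selection.

**Beyond the zero-sum limit.** With an inverse-polynomial gap, one-round games between competing provers decide only $\mathsf{PSPACE}$ (Feige & Kilian, 1997; Gutoski & Wu, 2013). The earlier protocols we know that reach $\mathsf{EXP}$ use polynomially many rounds, exponentially small payoff differences, or provers that coordinate on a preferred strategy profile. We show that general-sum rewards need none of these.

Our contributions are the following.

- **The exact power of general-sum incentives.** With one question per episode, polynomial-time rewards and unrestricted policies, the teachable yes/no tasks are exactly those in $\mathsf{EXP}^{\mathsf{PPAD}}$.
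- **The exact power of three restricted designs.** Zero-sum and common-interest incentives each teach exactly $\mathsf{PSPACE}$. If the solver's reward ignores the questioner's private seed, as a deterministic answer checker does, the class is $\mathsf P^{\mathsf{NP}[\log]}$.
- **A locally computable, error-tolerant fixed-point problem.** The NI gap controls errors only on average over exponentially many questions. We build a map whose coordinates can each be sampled in polynomial time, and whose approximate fixed points reveal the answer however the errors are placed.
- **A limit on fast training.** Any task learned in polynomially many full-batch rounds, in the sense of Section 4.2, can also be learned that way under a zero-sum incentive.

Appendix A discusses earlier work and the ideas we borrow. Appendix B contains the proofs.

## 2 INCENTIVE DESIGN WITH A CERTIFICATE OF COMPETENCE

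### 2.1 Lower Level: One Question and One Answer

A *task* is a function $L:\{0,1\}^*\to\{0,1\}$. A *target* $t\in\{0,1\}^n$ is known to both players. An *incentive* is a polynomial-time algorithm that, given $t$, specifies:

- a seed set $\{1,\dots,K_t\}$, with $K_t$ written in binary;
- a length $\ell=\mathrm{poly}(n)$ for questions and answers;
- for any given $(s,q,a)$, rewards $r_Q(s,q,a),\,r_S(s,q,a)\in[0,1]$, which are rationals with a common denominator computed from $t$.

An episode follows the protocol of Anonymous (2027):
$$s\ \text{uniform},\qquad q\sim\pi_Q(\cdot\mid s),\qquad a\sim\pi_S(\cdot\mid q).$$
The solver does not see $s$. The policies are arbitrary conditional distributions on $\{0,1\}^\ell$. With $J_i=\mathbb E\,r_i(s,q,a)$, the NI gap is
$$\delta=\Big[\max_{\pi_Q'}J_Q(\pi_Q',\pi_S)-J_Q(\pi_Q,\pi_S)\Big]+\Big[\max_{\pi_S'}J_S(\pi_Q,\pi_S')-J_S(\pi_Q,\pi_S)\Big].$$

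An incentive is *zero-sum* if $r_Q+r_S=1$, *common-interest* if $r_Q=r_S$, and *seed-blind* if $r_S$ does not depend on $s$. A *general-sum* incentive is unrestricted. Section 4.2 adds KL regularization.

### 2.2 Upper Level: Correctness at Every Approximate Equilibrium

The question $q_*=0^\ell$ asks for the value of $L(t)$. The *verdict* of an answer is its first bit. The UL loss is
$$f=\Pr_{a\sim\pi_S(\cdot\mid q_*)}[\text{the verdict of }a\text{ is not }L(t)].$$
The incentive has no access to $L(t)$ or to $f$.

**Definition 2.1.** An incentive *teaches* $L$ if there is a polynomial $P$ such that $f\le P(n)\,\delta$ for every target and every pair of policies.

**Definition 2.2.** A task $L$ is in $\mathsf{EXP}^{\mathsf{PPAD}}$ if each $t$ determines a directed graph on $\{0,1\}^N$, with $N=2^{\mathrm{poly}(n)}$, that has the following properties.

1. There are no loops, and all in-degrees and out-degrees are at most one. The zero string has an outgoing edge and no incoming edge.
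2. Given $(t,u)$, an algorithm running in time $2^{\mathrm{poly}(n)}$ returns the predecessor and successor of $u$, or reports their absence. It also returns a bit $\mathrm{lab}(u)$.
3. Every *endpoint*, meaning a nonzero vertex of total degree one, has $\mathrm{lab}(u)=L(t)$.

This is an exponential-time reduction to End-of-Line, the problem that defines $\mathsf{PPAD}$ (Papadimitriou, 1994). Graphs with a single edge show that the class contains $\mathsf{EXP}$. Guessing an endpoint shows that it lies in $\mathsf{NEXP}\cap\mathsf{coNEXP}$.

## 3 INCENTIVES THAT ENFORCE A FIXED POINT

We describe seeds through the random choices they encode. Each seed *lists* one or two questions. Unless stated otherwise, every other question pays both players zero. Malformed answers are parsed as a fixed default. Constants in $O(\cdot)$ are absolute.

### 3.1 Local Rules

A *local rule* consists of a set $V$ of *cells* with polynomial-length names, an efficiently samplable distribution $\mu$ on $V$, and a polynomial-time procedure. All may depend on $t$. Given a cell $v$ and randomness $\omega$, the procedure names cells $u_1,\dots,u_k$, receives one bit for each, and outputs a bit $M_{v,\omega}(b_1,\dots,b_k)$.

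For $z\in[0,1]^V$, let the $b_j$ be independent with means $z_{u_j}$, even if a cell is named twice. Define
$$\Phi(z)_v=\Pr[M_{v,\omega}(b_1,\dots,b_k)=1],\qquad \mathrm{res}(z)=\mathbb E_{v\sim\mu}\,|z_v-\Phi(z)_v|.$$

### 3.2 Rewards for the Two Roles

Fix a local rule and an integer $B$. Let $\Theta=\{0,1/B,\dots,(B-1)/B\}$. There is one question for each cell $v$ and one for each pair $(v,\omega)$, all different from $q_*$. Answers are vectors in $(\Theta\cup\{1\})^k$.

A seed draws $v\sim\mu$ and $\omega$. It then selects a *slot* $(q,j)$, meaning coordinate $j$ of the answer to $q$, and a *probe* $(q',g)$. The following two choices are equally likely.

- The slot is $(v,1)$. The probe is $q'=(v,\omega)$ with $g(a)=M_{v,\omega}(\mathbf 1[\theta_1<a_1],\dots,\mathbf 1[\theta_k<a_k])$, for independent uniform $\theta_i\in\Theta$.
- The slot is $((v,\omega),j)$ for a uniform $j$. The probe is $q'=u_j$ with $g(a)=a_1$.

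Finally, the seed draws a uniform $\theta\in\Theta$ and becomes a *reader* or an *anchor* with equal probability. The rewards are:

| Seed | Question asked | $r_Q$ | $r_S$ |
|---|---|---|---|
| reader | $q$ | $\theta$ | $a_j$ |
| reader | $q'$ | $1-g(a)$ | $0$ |
| anchor | $q$ | $1$ | $(1-a_j^2)/2$ |

The frequency with which readers ask $q$ reports what the solver says at $q'$. The solver earns nothing from a reader at $q'$, so being read does not distort its answer there. This one-way influence is where general-sum rewards are used.

**Proposition 3.1.** *For any policies, let $z_v$ be the mean of $a_1$ on question $v$. Then $\mathrm{res}(z)=O\big(k\,(\sqrt\delta+1/B)^{1/2}\big)$.*

### 3.3 A Rule That Tolerates Errors

One cannot simply assign a cell to each step of a long computation. A single wrong step would change the result at an exponentially small cost in residual. The main technical result overcomes this.

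**Proposition 3.2.** *For every $L\in\mathsf{EXP}^{\mathsf{PPAD}}$ there are a local rule, a cell $\mathrm{out}$ and a polynomial $P$ such that $\mathrm{res}(z)\le1/P(n)$ implies $|z_{\mathrm{out}}-L(t)|\le1/4$.*

The cells store two encoded graph vertices and a point in the plane that serves as a clock. One revolution of the clock moves the vertices one step along the graph, tracing a curve. Auxiliary cells compute neighboring vertices in polynomially many layers, with error correction at each layer. The rule advances the clock near the curve and resets the state far from it. It can stall only near an endpoint.

## 4 GUARANTEES FOR LABEL-FREE INCENTIVES

### 4.1 Exact Characterization

**Theorem 4.1 (What incentives can teach).** *In the model of Section 2, a task $L$ can be taught by*

*(a) a seed-blind incentive if and only if $L\in\mathsf P^{\mathsf{NP}[\log]}$;*

*(b) a zero-sum incentive if and only if $L\in\mathsf{PSPACE}$;*

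*(c) a common-interest incentive if and only if $L\in\mathsf{PSPACE}$;*

*(d) a general-sum incentive if and only if $L\in\mathsf{EXP}^{\mathsf{PPAD}}$.*

*Each "only if" holds under the weaker requirement that, for some polynomial $P$, $\delta\le1/P(n)$ implies $f\le1/3$.*

Part (d) is the main result. It covers tasks that provably need exponential time, so the rewards enforce answers they cannot compute. It is also a ceiling: no incentive teaches an $\mathsf{NEXP}$-complete task unless $\mathsf{NEXP}=\mathsf{coNEXP}$. Parts (a) and (b) adapt known arguments to this game and provide the comparison.

### 4.2 From Equilibrium to Regularized Training

Suppose $t$ is drawn from a distribution on $\{0,1\}^n$ and prefixed to the seed and the question. Let $f$ be the average failure. As in Anonymous (2027), subtract from each $J_i$ the expected KL divergence of that player's policy from a reference policy, with weight $\tau_i\ge0$. Let $\delta^\tau$ be the resulting NI gap.

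**Corollary 4.2 (Target distributions and regularization).** *Suppose an incentive teaches $L$ with polynomial $P$, and all reference probabilities are at least $e^{-\Lambda}$. Then, for every target distribution and all policies,*
$$f\le P(n)\big(\delta^\tau+(\tau_Q+\tau_S)\Lambda\big).$$

For uniform references $\Lambda=\ell\log2$, so inverse-polynomial weights suffice.

A *full-batch procedure* keeps a table of $2^{\mathrm{poly}(n)}$ entries, each with $\mathrm{poly}(n)$ bits, that includes weights defining the solver's policy. Each initial entry is computable from $t$ in polynomial space. In each round, every new entry is computable in polynomial space with read access to the previous table. Finite-precision policy-gradient, Gibbs best-response and anchoring steps on tabular policies have this form.

**Corollary 4.3 (Polynomially many rounds).** *If a full-batch procedure reaches $f\le1/3$ on every target in $\mathrm{poly}(n)$ rounds, then $L\in\mathsf{PSPACE}$. Conversely, for $L\in\mathsf{PSPACE}$ and inverse-polynomial $\varepsilon$, a full-batch procedure under a zero-sum incentive reaches $f\le\varepsilon$ in $\mathrm{poly}(n)/\varepsilon^2$ rounds.*

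A regularity assumption that gives such procedures polynomial convergence therefore excludes the additional power in part (d).

## 5 CONCLUSION

We characterized the tasks for which the equilibrium gap of a questioner–solver game can certify correctness without labels. General-sum rewards exceed both competitive and cooperative rewards unless $\mathsf{PSPACE}=\mathsf{EXP}$. Our incentives are constructed explicitly, and we do not show that a bilevel learner would discover them. Policies of bounded capacity, strong regularization, and rewards that pool several episodes are outside our results. It remains open whether $P(n)$ in part (d) can be an absolute constant.

## A RELATED WORK

**Competing provers and debate.** Feige & Kilian (1997) show that refereed games capture $\mathsf{EXP}$ with polynomially many rounds and $\mathsf{PSPACE}$ with one. Gutoski & Wu (2013) extend the $\mathsf{PSPACE}$ bound to a referee who consults one prover and then the other. Succinct zero-sum games reach $\mathsf{EXP}$ when values are compared to exponential precision (Feigenbaum et al., 1995). Debate applies competing provers to the supervision of AI systems (Irving et al., 2018; Brown-Cohen et al., 2024). Our zero-sum construction resembles the no-signaling protocol of Ito et al. (2009).

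**Rational proofs.** Part (a) is a version of the witness-counting argument for rational proofs (Azar & Micali, 2013). Several rational provers can decide classes containing $\mathsf{NEXP}$ if they play a joint optimum (Chen et al., 2016) or a dominant refinement of sequential equilibrium (Chen et al., 2019). Those guarantees depend on selecting a strategy profile. Definition 2.1 covers every approximate Nash equilibrium.

**Robust fixed points.** The forward, centering, backward and default motions around a path come from Hirsch et al. (1989). Rubinstein (2016) combined them with error-correcting codes. He also gave a constant-depth normal form for End-of-Line, of which Lemma B.3 is a uniform version. His map reads $N^{1/2+o(1)}$ coordinates, whereas our rewards require $\mathrm{polylog}\,N$ time.

OpenAI (2026) reports a proof of the PCP-for-PPAD conjecture of Babichenko et al. (2016), which tolerates a constant fraction of errors. Its stated reduction takes time polynomial in the whole instance, which is exponential here. We do not use it. Proposition 3.2 tolerates fewer errors and supplies the local computability we need. Anshu et al. (2026) relate fault tolerance to PCPs for $\mathsf{NP}$ at a comparable error rate.

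Our layers of polynomials follow Shamir (1992), Shen (1992) and Trevisan & Vadhan (2007). Quadratic imitation payoffs appear in Babichenko (2016). Fallenstein et al. (2015) relate self-referential randomized machines to equilibria.

## B THEORETICAL DETAILS AND PROOFS

### B.1 From Rewards to Local Rules

The questioner's part of $\delta$ is its mean regret over seeds. Put $\eta=\sqrt\delta+1/B$.

**Lemma B.1 (Thresholds).** *Consider a group of seeds that list $q,q'$ and differ only in a uniform $\theta\in\Theta$ and in unused randomness. Suppose the questioner's expected rewards at $q$ and $q'$ differ by $c(\theta-\theta_0)$, where $|c|\ge1/2$ and $\theta_0\in[0,1]$. Let $\epsilon$ be the group's mean regret. Then it asks $q$ and $q'$ with probabilities within $O(\sqrt\epsilon+1/B)$ of those of a best response with $\theta$ uniform on $[0,1]$.*

*Proof.* At most a fraction $2\xi+1/B$ of thresholds lie within $\xi$ of $\theta_0$. For the others, any question except the better listed one loses at least $\xi/2$. So the better question is missed with probability at most $2\xi+1/B+2\epsilon/\xi$. Optimize over $\xi>0$. Passing from $\Theta$ to $[0,1]$ costs $O(1/B)$. ∎

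Similarly, a seed whose only listed question always pays the questioner at least $1/2$ misses it with probability at most twice its regret. By Jensen's inequality, both kinds of error average to $O(\eta)$ over any family of seeds with constant total probability.

*Proof of Proposition 3.1.* For a slot $\sigma=(q,j)$, let $\zeta_\sigma$ be the mean of $g(a)$ over its probe $(q',g)$ and $a\sim\pi_S(\cdot\mid q')$. A reader prefers $q$ when $\theta>1-\mathbb E_a g(a)$. Hence, up to an average error $O(\eta)$, readers of $\sigma$ ask $q$ with probability $\zeta_\sigma$, and anchors ask it with probability one.

Freeze $\pi_Q$ and the numbers $\zeta_\sigma$. Uniformly over solver policies,
$$J_S=\tfrac12\,\mathbb E\big[\zeta_\sigma a_j+\tfrac12(1-a_j^2)\big]+O(\eta)=\text{const}-\tfrac14\,\mathbb E(a_j-\zeta_\sigma)^2+O(\eta).$$
The solver could answer the grid point nearest $\zeta_\sigma$ in every slot. Its actual policy therefore has $\mathbb E(a_j-\zeta_\sigma)^2=O(\eta)$, and so $\mathbb E|a_j-\zeta_\sigma|=O(\sqrt\eta)$.

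Let $F_{v,\omega}$ be the multilinear extension of $M_{v,\omega}$ to $[0,1]^k$. It is 1-Lipschitz in each coordinate. Writing $a'$ for the answer to $(v,\omega)$, we have
$$\zeta_{(v,1)}=\mathbb E\,F_{v,\omega}(a'),\qquad \zeta_{((v,\omega),j)}=z_{u_j},\qquad \Phi(z)_v=\mathbb E_\omega F_{v,\omega}(z_{u_1},\dots,z_{u_k}).$$
Thus $|z_v-\Phi(z)_v|\le\mathbb E|a_1-\zeta_{(v,1)}|+\sum_j\mathbb E|a'_j-z_{u_j}|$. Average over $v$. ∎

**Lemma B.2 (Readout).** *Suppose an incentive pays zero at $q_*$. Suppose it has a question $\mathrm{out}$, an efficient function $g$ from answers to $[0,1]$, and an inverse polynomial $\varepsilon\le1$ such that $\delta\le\varepsilon$ implies $|\mathbb E\,g(a)-L(t)|\le1/4$ at $\mathrm{out}$. Then some incentive teaches $L$, and it is common-interest if the given one is.*

*Proof.* Let $\beta=\varepsilon/8$. Add seeds $s_0,s_1$, each with probability $\beta/2$. Seed $s_b$ pays both players $\frac12+\frac18\mathbf 1[\text{verdict}=b]$ at $q_*$, and $|g(a)-b|$ at $\mathrm{out}$. Let $\delta$ be the new gap. We show that $f\le64\delta/\beta$, which is trivial unless $\delta\le\beta/64$.

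In that case the old gap is at most $(\delta+2\beta)/(1-\beta)\le\varepsilon$. Put $b=L(t)$. Seed $s_b$ prefers $q_*$ to every other question by at least $1/4$, so it asks $q_*$ with probability at least $7/8$. Seed $s_{1-b}$ prefers $\mathrm{out}$ to $q_*$ by at least $1/8$, so it asks $q_*$ with probability at most $1/4$. Correcting the verdict at $q_*$ then gains the solver at least $f\cdot\frac\beta2\cdot\frac18\cdot\frac58\ge f\beta/32$. ∎

### B.2 A Normal Form for the Graph

View a string $w$ of length $2^m$ as a function on $\{0,1\}^m$. A map $w\mapsto w'$ is *definable* if $w'(i)$ is the truth value of a quantified Boolean formula that is constructible from $t$ in polynomial time. The formula has free variables $i$ and may contain atoms $w(j)$, where $j$ is a tuple of variables. Definable bits are defined in the same way. By the Cook–Levin construction, such formulas can express polynomial-time predicates of their variables.

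Write $w^+$ and $w^-$ for the successor and predecessor of $w$. Each equals $w$ when the corresponding edge is absent.

**Lemma B.3.** *In Definition 2.2 we may assume that vertices have length $2^m$ with $m=\mathrm{poly}(n)$, and that $w^+$, $w^-$ and $\mathrm{lab}(w)$ are definable.*

*Proof.* Prefix every old vertex with 1, and join the new zero vertex to $u_0=10\cdots0$. The other new vertices are isolated.

The tableau of the algorithm in Definition 2.2 is a circuit with $K=2^{\mathrm{poly}(n)}$ gates of bounded fan-in. Its gate types, wiring and output positions are computable in polynomial time. For $u\ne0$, let $T(u)$ list the gate values on input $u$ in topological order. Set $T(0)=0^K$. Let $T_j(u)$ keep the first $j$ values and set the rest to zero.

For each edge $(u,v)$ and $0\le j\le2K$, form the string
$$[u,v,j]=\big(j,\ u,\ v,\ T_{\min(K,2K-j)}(u),\ T_{\min(K,j)}(v)\big),$$
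padded with zeros to length $2^m$. Join $[u,v,j]$ to $[u,v,j+1]$. Join $[u,v,2K]$ to $[v,v',0]$ whenever $(v,v')$ is an edge. All other strings are isolated. The strings of degree one are $[u,v,0]$ with $u$ a source and $[u,v,2K]$ with $v$ a sink.

Being of the form $[u,v,j]$ is definable. The counter $j$ has polynomial length, so it can be quantified and compared with its stored copy. Universal quantifiers check each recorded gate against its inputs and check the required zeros. At least one transcript is complete, so the edge condition can be read from it. We also require $v\ne0$, and for $u=0$ the edge condition is $v=u_0$.

Moving to a neighbor changes the counter and either computes one gate, erases one gate, or copies fields and the outputs of a complete transcript. These operations are definable. The label of an endpoint is read from its complete transcript. Finally, XOR all vertices with $[0,u_0,0]$, which has a single nonzero bit. The initial source becomes the zero string. ∎

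### B.3 Computing on Encoded Strings

Let $\hat w$ denote the multilinear extension of $w$ over a prime field $\mathbb F$. Degree means total degree.

**Lemma B.4 (Pipelines).** *For a definable map there are $H,M,d=\mathrm{poly}(n)$, independent of $\mathbb F$, with the following property. Each polynomial $g$ of degree at most $m$ in $m$ variables determines polynomials $g_0,\dots,g_H$ of degree at most $d$ in $M$ variables such that:*

1. *$g_0(\xi)$ is computable in polynomial time from $\xi$ and values of $g$ at points determined by $\xi$.*
2. *$g_l(\xi)$ is computable in polynomial time from $\xi$ and the values of $g_{l-1}$ at the two points obtained by setting a coordinate $i_l$ of $\xi$ to 0 and to 1.*
3. *If $g=\hat w$, then $g_H$ is the multilinear extension of the image of $w$.*

*Proof.* Put the formula in prenex form. Arithmetize its matrix, using $1-X$ for negation, products for conjunction, and $g(j)$ for $w(j)$. This gives $g_0$.

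To *linearize* a variable $\xi_i$ of $G$, replace $G$ by $(1-\xi_i)G|_{\xi_i=0}+\xi_iG|_{\xi_i=1}$. This preserves the values on the Boolean cube and does not raise the degree. Linearize all variables. Then eliminate the quantifiers from the inside out, using $G|_0G|_1$ for $\forall$ and $1-(1-G|_0)(1-G|_1)$ for $\exists$. Linearize all variables again after each elimination. Each elimination has degree at most $2M$, and the final polynomial is multilinear in the free variables. ∎

Write $\mathrm{Lin}$ for linearization of all variables. We use five pipelines. Three compute $w^+$, $w^-$ and $\mathrm{lab}(w)$. The other two compute $\mathrm{Lin}(g)$ and $\mathrm{Lin}(g^2-g)$, one variable at a time. Note that
$$g=\hat w\text{ for a Boolean }w\iff \mathrm{Lin}(g)=g\ \text{ and }\ \mathrm{Lin}(g^2-g)=0.\tag{1}$$

Let $d\ge2m$ bound all degrees. Choose a prime $p\in(4d,8d]$, and set
$$\mathbb F=\mathbb F_p,\qquad b=\lceil\log_2p\rceil,\qquad R=\frac1{8(d+1)b}.$$
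The *table* $c(g)$ lists all values of $g$ in binary, with one cell per bit. Write $c_w=c(\hat w)$, so that $c_0=0$. For tables, $\|\cdot\|$ is the mean absolute value. By the Schwartz–Zippel lemma, distinct polynomials of degree at most $d$ satisfy
$$\|c(g)-c(g')\|\ge\frac1{2b}>2R.\tag{2}$$

We use the test of Rubinfeld & Sudan (1996) in the following form. Let $p>2m+2$ be prime. Suppose $G:\mathbb F_p^m\to\mathbb F_p$ violates
$$\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}G(\xi+j\xi')=0\tag{3}$$
for a fraction $\epsilon<1/(2(m+2)^2)$ of pairs $(\xi,\xi')$. Then $G$ differs from some polynomial of degree at most $m$ on at most a $2\epsilon$ fraction of points. Polynomials of degree at most $m$ always satisfy (3).

**Lemma B.5 (Decoding and testing).** *There is an inverse polynomial $h\le R/10$ such that the following can be done for a $[0,1]$-valued table $y$, with error probability $\epsilon$ and $\mathrm{poly}(n,\log(1/\epsilon))$ nonadaptive reads.*

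1. *If $\|y-c(g)\|\le R$ and $\deg g\le d$, compute $g(\xi)$ at any given point.*
2. *For a table on $\mathbb F^m$, accept if it is within $4h$ of some $c(g)$ with $\deg g\le m$, and reject if it is farther than $R$ from all of them.*

*Proof.* (1) Read the symbols at $\xi+j\xi'$ for $j=1,\dots,d+1$ and a uniform $\xi'$, and interpolate. Each point is uniform, so some bit is wrong with probability at most $(d+1)bR=1/8$. Repeat and take the majority.

(2) A trial reads one uniform cell twice, and reads the symbols in (3) for uniform $\xi,\xi'$. It rejects if the two bits differ, if a symbol is not a field element, or if (3) fails. Let $k_0=2+(m+2)b$. Replacing $y$ by a Boolean table $y'$ changes the rejection probability by at most $k_0\|y-y'\|$. Put
$$\beta'=\min\Big\{\frac R4,\frac1{4(m+2)^2}\Big\},\qquad \beta=\frac{\beta'}{k_0+1},\qquad h=\frac\beta{8k_0}.$$
A table within $4h$ of some such $c(g)$ is rejected with probability at most $\beta/2$.

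Conversely, suppose $y$ is rejected with probability at most $\beta$. Its rounding $\bar y$ satisfies $\|y-\bar y\|\le\mathbb E_v\,2y_v(1-y_v)\le\beta$. So $\bar y$ is rejected with probability at most $\beta'$. Replace its invalid symbols, at most a $\beta'$ fraction, by zero. The resulting function violates (3) with probability at most $\beta'$. Hence $\|y-c(g)\|\le\beta+\beta'+2\beta'\le R$ for some $g$ of degree at most $m$. Repeated trials distinguish rejection probabilities at most $\beta/2$ from those above $\beta$. ∎

### B.4 The Local Rule

Let $\gamma=c\,h^2$ for a sufficiently small absolute constant $c$. The cells form polynomially many *blocks*:

- two single cells that store a clock $x\in[-2,2]^2$, rescaled to $[0,1]^2$;
- two tables $y^0,y^1$ on $\mathbb F^m$, called *registers*;
- one table for each layer of each of the five pipelines of each register;
- the cell $\mathrm{out}$.

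The distribution $\mu$ picks a uniform block and then a uniform cell in it.

A pipeline cell decodes the values it needs from the preceding table and outputs its own bit of the result. For the first layer, the preceding table is the register. The cell $\mathrm{out}$ decodes the final table of the label pipeline of $y^0$. Each of these procedures is run with total error probability at most $\gamma$.

The clock and registers form the *main state* $Z=(x,y^0,y^1)$. Its norm is $\|Z\|=|x|+\|y^0\|+\|y^1\|$, where $|x|$ is Euclidean. For $|x|\ge1/2$, put
$$e=x/|x|,\qquad e^\perp=(-e_2,e_1),\qquad \lambda=(1+e_1)/2.$$
We identify $e^\perp$ with $(e^\perp,0,0)$. If register $y^i$ is within $R$ of some $c_w$, then $w$ is unique by (2), and we define the *guide point of side $i$* by
$$\bar Z_0=\big(e,\ c_w,\ \lambda c_{w^-}+(1-\lambda)c_w\big),\qquad \bar Z_1=\big(e,\ \lambda c_{w^+}+(1-\lambda)c_w,\ c_w\big).$$
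Set $\rho_i=\|Z-\bar Z_i\|$. If $|x|<1/2$ or there is no such $w$, set $\rho_i=\infty$. The *reset point* is $Z_\circ=(x_\circ,0,0)$, where $x_\circ=(1,h/4)$.

**Algorithm 1** Update of a cell of the main state

1. Compute an estimate $\tilde x$ of $x$. Choose side $i=0$ if $\tilde x_2\ge0$, and $i=1$ otherwise.
2. Test $y^i$ by Lemma B.5(2). Test the identities in (1) by decoding at random points.
3. If $|\tilde x|<3/4$ or a test rejects, set $\tilde\rho=4h$. Otherwise let $\tilde\rho$ be a sampling estimate of $\rho_i$, capped at $4h$.
4. Choose a move and its destination:
   - *forward*, to $Z+he^\perp$, if $\tilde\rho<h$;
   - *center*, to $\bar Z_i$, if $h\le\tilde\rho<2h$;
   - *back*, to $Z-he^\perp$, if $2h\le\tilde\rho<3h$;
   - *reset*, to $Z_\circ$, if $\tilde\rho\ge3h$.
5. Using fresh reads, output a bit whose mean approximates this cell's coordinate of the destination.

All estimates use $\mathrm{poly}(n,1/\gamma)$ samples. The reads for both sides and all moves are made in advance. The addresses therefore do not depend on the bits received, and this is a local rule.

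Call side 0 *available* if $x_2\ge-\gamma$, and side 1 available if $x_2\le\gamma$. A move on an available side $i$ is *available* if step 4 prescribes it for some number within $C_0\gamma$ of $\min(\rho_i,4h)$. Here $C_0$ is the absolute constant in the estimation error below. The *displacement* of a move is its destination minus $Z$.

**Lemma B.6.** *Suppose the mean of $|z_v-\Phi(z)_v|$ is at most $\gamma$ on every block.*

1. *If $\|y^0-c_w\|\le R$, then $|z_{\mathrm{out}}-\mathrm{lab}(w)|\le2\gamma$.*
2. *Some convex combination of available displacements has norm $O(\gamma)$.*

*Proof.* Suppose a register is within $R$ of $c(g)$, where $\deg g\le m$. If one table in a pipeline is within $R$ of its intended value, then $\Phi(z)$ is within $\gamma$ of the intended value on the next table. That table is then within $2\gamma\le R$ of its intended value. By induction, all pipeline tables of this register can be decoded. This proves (1).

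Next we show that, with probability at least $1-\gamma$,
$$|\tilde x-x|\le\gamma\qquad\text{and}\qquad|\tilde\rho-\min(\rho_i,4h)|\le C_0\gamma.$$
The first bound follows by sampling. If $|\tilde x|<3/4$, then $\rho_i>4h$, and $\tilde\rho$ is correct. Otherwise there are three cases.

- If $y^i$ is farther than $R$ from every table of degree at most $m$, then $\rho_i=\infty$ and the first test rejects.
- If $y^i$ is within $R$ of such a table $c(g)$, but $g$ is not of the form $\hat w$, then $\rho_i=\infty$. The second test rejects by (1) and the Schwartz–Zippel lemma.
- If $y^i$ is within $R$ of $c_w$, the second test accepts. Outside its error event, the first test rejects only if $\|y^i-c_w\|>4h$, and then $\rho_i>4h$. Any bit of $c_w$ or $c_{w^\pm}$ can be decoded, and any register cell can be estimated by repeated reads. Sampling cells therefore estimates $\rho_i$ to within $O(\gamma)$.

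On this event the chosen move is available, and step 5 matches each coordinate of its destination to within $O(\gamma)$. Steps 1–4 have the same distribution for every cell. Hence the main part of $\Phi(z)$ is within $O(\gamma)$ of a single convex combination of available destinations. It is also within $O(\gamma)$ of $Z$. ∎

### B.5 The Rule Stalls Only at Endpoints

**Lemma B.7.** *Suppose $y^0$ is not within $4h$ of $c_w$ for any endpoint $w$. Then every convex combination $W$ of available displacements satisfies $\|W\|\ge h^2/32$.*

*Proof.* Let $\Delta=Z_\circ-Z$.

*Step 1: the reset displacement is large.* Suppose $\|\Delta\|\le h/8$. Then $x_2\ge h/8$, so only side 0 is available. Since $0^-=0$, its guide point is $(e,0,0)$, and $\rho_0\le h/8+(|x_\circ|-1)\le3h/8$. So only the forward move is available. Consequently,
$$\|\Delta\|>h/8\quad\text{whenever reset is available.}\tag{4}$$
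This proves the lemma if reset is the only available move.

Otherwise, fix a side $i$ on which another move is available. Let $w$, $\bar Z$ and $\rho$ be its decoded string, guide point and distance. Then $\rho\le3h+O(\gamma)$.

*Step 2: the two sides agree except at the initial source.* Suppose both sides are available. Then $e$ is within $O(\gamma)$ of $(\pm1,0)$.

Near $(-1,0)$ we have $\lambda=O(\gamma)$. Both registers are within $4h$ of $c_w$, and both guide points equal $(e,c_w,c_w)+O(\gamma)$.

Near $(1,0)$ we have $\lambda=1-O(\gamma)$. If $i=1$, the registers are within $4h$ of $c_{w^+}$ and $c_w$. Side 0 decodes $w^+$, and its guide point agrees with $\bar Z$ up to $O(\gamma)$ unless $(w^+)^-\ne w$. That exception makes $w=w^+$ an endpoint, which the hypothesis excludes.

If instead $i=0$, the registers are within $4h$ of $c_w$ and $c_{w^-}$. The guide points agree up to $O(\gamma)$ unless $(w^-)^+\ne w$. That exception makes $w$ a source, so $w=0$ by the hypothesis. In this case $\rho_1\ge\|c_{0^+}\|-4h-O(\gamma)>4h$ by (2), so side 1 can only reset.

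Two situations remain.

- In the *regular* situation, one side is available or the two sides agree. At most two consecutive moves of step 4 are available. We may use $\bar Z$ for both sides at a cost of $O(\gamma)$.
- In the *initial* situation, $e=(1,0)+O(\gamma)$ and $\bar Z=(e,0,0)$. At most two consecutive moves are available on side 0, and reset is available on side 1.

For a vector $U=(u,U^0,U^1)$, define its angular part and transverse size by
$$A(U)=\langle u,e^\perp\rangle,\qquad \|U\|_\perp=|\langle u,e\rangle|+\|U^0\|+\|U^1\|.$$
Then $\max(|A(U)|,\|U\|_\perp)\le\|U\|\le|A(U)|+\|U\|_\perp$. The center displacement has angular part zero and transverse size $\rho$. We omit additive $O(\gamma)$ errors in the remaining bounds on $W$.

*Step 3: the regular situation without reset.* Here $W=\pm\alpha he^\perp+(1-\alpha)(\bar Z-Z)$ for some $\alpha\in[0,1]$, and $\rho\ge h/2$ if $\alpha<1$. Thus $\|W\|\ge\max\{\alpha h,(1-\alpha)h/2\}\ge h/3$.

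*Step 4: the regular situation with reset.* Here $\rho=3h+O(\gamma)$ and $W=-\alpha he^\perp+(1-\alpha)\Delta$. Also $A(\Delta)=he_1/4-e_2$, so $|A(\Delta)|\le2$.

If $A(\Delta)\le0$, the angular parts do not cancel. By (4), $|A(W)|+\|W\|_\perp\ge h/8$, and so $\|W\|\ge h/16$.

Suppose next that $\|\Delta\|_\perp\ge h/2$. If $1-\alpha\ge h/8$, then $\|W\|_\perp\ge h^2/16$. Otherwise $|A(W)|\ge\alpha h-2(1-\alpha)\ge h/2$.

It remains to rule out $A(\Delta)>0$ together with $\|\Delta\|_\perp<h/2$. In that case $\|y^0\|+\|y^1\|<h/2$, so $w=0$. Also $\langle x_\circ,e\rangle>|x|-h/2\ge1-4h$, so $e_1>0$ and $\lambda>1/2$. On side 1, (2) would give $\rho\ge1/(4b)-h/2>4h$. Hence $i=0$, $\bar Z=(e,0,0)$, and $-2\gamma\le e_2<h/4$. It follows that
$$|\langle x_\circ,e\rangle-1|\le e_2^2+\tfrac h4|e_2|\le h^2/8.$$
Therefore $\|\Delta\|_\perp\ge\rho-h^2/8>h/2$, a contradiction.

*Step 5: the initial situation.* Here $\Delta=(\bar Z-Z)+\frac h4e^\perp+O(\gamma)$. If $\rho<h/2$, only forward and reset are available, and $A(W)\ge h/4$.

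If $\rho\ge h/2$, let $\alpha$ be the total weight on center and reset. For $\alpha\ge1/2$ we have $\|W\|_\perp\ge h/4$. For $\alpha<1/2$, the remaining weight is all on forward or all on back, so $|A(W)|\ge h/2-h/8$.

In every case $\|W\|\ge h^2/16-O(\gamma)\ge h^2/32$. ∎

*Proof of Proposition 3.2.* Suppose $\mathrm{res}(z)$ is at most $\gamma$ divided by the number of blocks. Then Lemma B.6 applies. For small enough $c$, it gives a convex combination of norm less than $h^2/32$. By Lemma B.7, $y^0$ is within $4h\le R$ of $c_w$ for an endpoint $w$. Lemma B.6(1) gives $|z_{\mathrm{out}}-L(t)|\le2\gamma\le1/4$. ∎

### B.6 Zero-Sum and Common-Interest Incentives

A *check* $(q,g,q',g')$ consists of two distinct questions and a Boolean function of the answer to each. Given a solver policy, write $\alpha=\mathbb E\,g$ at $q$ and $\alpha'=\mathbb E\,g'$ at $q'$.

**Lemma B.8.** *For $L\in\mathsf{PSPACE}$ there are efficiently samplable and computable checks and a question $\mathrm{out}$ with two properties. A deterministic "honest" solver has $\alpha=\alpha'$ on every check. For every solver, the verdict at $\mathrm{out}$ is wrong with probability at most $\mathrm{poly}(n)\,\mathbb E|\alpha-\alpha'|$.*

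*Proof.* Express $L(t)$ as a closed quantified Boolean formula. Apply Lemma B.4 over a prime field of polynomial size $p\ge2dH$. Then $g_0$ can be evaluated directly, and $g_H\equiv L(t)$.

A question at level $l\in\{1,\dots,H\}$ names a line parallel to axis $i_l$. Its answer is a univariate polynomial of degree at most $d$. The honest answer is the restriction of $g_{l-1}$ to the line. For each $\xi$ on the line, an answer implies a claimed value for $g_{l-1}(\xi)$ and one for $g_l(\xi)$. Level 0 is a dummy question that always claims the true $g_0(\xi)$. Level $H+1$ is $\mathrm{out}$, whose verdict is its claim for $g_H(\xi)$.

A check draws $l\in\{0,\dots,H\}$, a point $\xi$ and a field element uniformly. It uses the questions for $\xi$ at levels $l$ and $l+1$. Its functions indicate whether their claims for $g_l(\xi)$ equal the drawn element.

Let $D_l$ be the mean total variation distance between these two claims. Then $\mathbb E|\alpha-\alpha'|=2\sum_lD_l/(p(H+1))$. Let $\epsilon_l$ be the probability of a wrong answer at level $l$ on a uniform line, with $\epsilon_0=0$. A wrong polynomial agrees with the honest one at no more than $d$ points, so
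$$(1-d/p)\,\epsilon_{l+1}\le\epsilon_l+D_l\qquad(l<H).$$
The verdict is wrong with probability at most $\epsilon_H+D_H\le(1-d/p)^{-H}\sum_lD_l\le2\sum_lD_l$. ∎

**Lemma B.9.** *Every $L\in\mathsf{PSPACE}$ is taught by a zero-sum incentive and by a common-interest incentive.*

*Proof. Zero-sum.* Take $\mathrm{out}=q_*$. A seed is a check and a uniform sign. For the positive sign, $r_Q$ is $g$ at $q$ and $g'$ at $q'$. For the negative sign it is $1-g$ and $1-g'$. Elsewhere $r_Q=0$, and always $r_S=1-r_Q$.

A best-responding questioner earns $\frac12+\frac12\mathbb E|\alpha-\alpha'|$. The honest solver holds every questioner to at most $\frac12$. Hence $\delta\ge\frac12\mathbb E|\alpha-\alpha'|$, and Lemma B.8 applies.

*Common-interest.* Now no check uses $q_*$, and an answer is a list of $B$ old answers. Choosing a uniform entry induces an old solver policy. For a check, let $u$ and $u'$ be the fractions of entries satisfying $g$ and $g'$. Their means are $\alpha$ and $\alpha'$.

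A seed contains a check, a uniform $\theta\in\Theta$, and one of three equally likely types. The common rewards are:

- first type: $(1+u)/3$ at $q$, and $(1+2\theta-u')/3$ at $q'$;
- second type: $(2-u^2/2)/3$ at $q$;
- third type: $(2+u'-u'^2/2)/3$ at $q'$.

The first type prefers $q$ when $\theta<\bar\alpha:=(\alpha+\alpha')/2$. Freeze $\pi_Q$ and $\bar\alpha$. By Lemma B.1 and the remark after it, uniformly over solver policies,
$$J_S=\text{const}-\tfrac19\mathcal E+O(\eta),\qquad \mathcal E=\tfrac12\,\mathbb E\big[(u-\bar\alpha)^2+(u'-\bar\alpha)^2\big].$$
Put $\chi=\frac14\mathbb E(\alpha-\alpha')^2$. By Jensen's inequality, the current solver has $\mathcal E\ge\chi$.

Consider the deviation that draws each list entry independently, honestly with probability $\chi$ and from the induced policy otherwise. Let $\alpha^*$ be the common honest value on a check. The new means are $\alpha+\chi(\alpha^*-\alpha)$ and $\alpha'+\chi(\alpha^*-\alpha')$, and both variances are at most $1/(4B)$. Expanding the squares gives
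$$\mathcal E\le\chi-2\chi^2+\chi^2+\frac1{4B}.$$
The deviation gains at most $\delta$, so $\chi^2=O(\eta)$. Thus $\mathbb E|\alpha-\alpha'|=O(\eta^{1/4})$.

Take $B$ to be a large polynomial. By Lemma B.8, a sufficiently small inverse-polynomial gap makes the induced verdict at $\mathrm{out}$ wrong with probability at most $1/4$. Apply Lemma B.2 to the fraction of entries with verdict 1. ∎

### B.7 Proofs of the Main Results

We use one standard observation. After polynomially many rounds of a full-batch procedure, any table entry is computable in polynomial space. To compute it, recompute earlier entries whenever they are read. The recursion has polynomial depth and uses polynomial space per level.

*Proof of Theorem 4.1.* We first construct the incentives.

For (d), apply Proposition 3.1 to the rule of Proposition 3.2, with $B$ a sufficiently large polynomial. An inverse-polynomial gap then forces $|z_{\mathrm{out}}-L(t)|\le1/4$. Lemma B.2, with $g(a)=a_1$, gives a teaching incentive. Lemma B.9 gives the incentives for (b) and (c).

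For (a), list the $k=\mathrm{poly}(n)$ queries in the computation tree of a $\mathsf P^{\mathsf{NP}[\log]}$ machine. Pay the questioner 1 for asking $q_*$. An answer there contains a verdict and witnesses for some queries. Suppose $j$ of the witnesses are valid. Pay the solver $(j+1)/(k+1)$ if its verdict is what the machine outputs when exactly those queries are positive, and zero otherwise. A wrong verdict loses at least $1/(k+1)$. Either $\delta\ge1/2$, or $q_*$ is asked with probability at least $1/2$. In both cases $f\le2(k+1)\delta$.

For the converses, suppose $\delta\le\varepsilon$ implies $f\le1/3$, where $\varepsilon=1/\mathrm{poly}(n)$.

(a) With $O(\log(1/\varepsilon))$ queries to $\mathsf{NP}$, find $r_0$ such that $\max_a r_S(q_*,a)\in[r_0,r_0+\varepsilon]$. Take any answer at $q_*$ with reward at least $r_0$. Complete it with optimal answers elsewhere and a best-responding questioner. The gap is at most $\varepsilon$, so this answer has the correct verdict. One more query determines that verdict.

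(b) Run multiplicative weights over questions separately for each seed. In each round, let the solver play a deterministic policy within $\varepsilon/2$ of a best response. After $O(\ell/\varepsilon^2)$ rounds, the average policies have gap at most $\varepsilon$ (Freund & Schapire, 1999). The solver's objective separates across questions. It suffices to optimize each term to within $2^{-\ell}\varepsilon/2$, which takes polynomial space given the earlier solver policies. This is a full-batch procedure. The majority verdict at $q_*$ equals $L(t)$ and is computable in polynomial space.

(c) Start with deterministic policies. While some player can gain more than $\varepsilon/2$, replace its policy by its lexicographically first deterministic best response. The common payoff rises each time, so the process stops within $2/\varepsilon$ rounds, with gap at most $\varepsilon$. This is again a full-batch procedure.

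(d) In exponential time, write out a polymatrix game with one player for each seed and one for each question. Seed players choose questions, and question players choose answers. If $s$ chooses $q$ and $q$ chooses $a$, their pairwise payoffs are $r_Q(s,q,a)/K_t$ and $r_S(s,q,a)/K_t$. All other pairwise payoffs are zero. The players' regrets sum to $\delta$.

Finding an approximate equilibrium of a polymatrix game, to accuracy inverse-polynomial in its size, is in $\mathsf{PPAD}$ (Daskalakis et al., 2006). Use accuracy $\varepsilon/(K_t+2^\ell)$. Each endpoint of the resulting End-of-Line instance yields policies with $\delta\le\varepsilon$. Label it by their majority verdict at $q_*$. This satisfies Definition 2.2. ∎

*Proof of Corollary 4.2.* Both players see $t$, so $f$ and the unregularized gap $\delta$ are averages of their values for individual targets. Hence $f\le P(n)\delta$. Every KL term lies in $[0,\Lambda]$. Regularization therefore changes player $i$'s gain from any deviation by at most $\tau_i\Lambda$, and $\delta\le\delta^\tau+(\tau_Q+\tau_S)\Lambda$. ∎

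*Proof of Corollary 4.3.* The first claim follows by computing the final majority verdict in polynomial space. For the second, take the zero-sum incentive of Lemma B.9, with polynomial $P$. Run the procedure from the converse of (b) until the gap is at most $\varepsilon/P(n)$. ∎
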